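# A short proof of the convex representation of recourse in the probabilistic TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic traveling salesman problem (PTSP), a tour is planned through all customers and is then executed without those who turn out to be absent. Wang, Chen, and Ljubić proved that, for symmetric non-negative costs and any joint distribution of customer presence, the expected cost agrees on all tours with an explicit convex piecewise-affine function of the edge variables. We give a simpler proof of this theorem under the same hypotheses. Each affine piece is a sum of two terms, which we compare with the traversal count of an edge *before* taking expectations. Each term is at most one, one positive term forces a traversal, and two positive terms force two. The only other ingredients are the edge count of a forest and linearity of expectation. The argument also yields the enhanced inequalities of Wang, Chen, and Ljubić.

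**Keywords:** Probabilistic traveling salesman problem; a priori optimization; convex recourse representation; valid inequalities

## 1 Introduction

The traveling salesman problem (TSP) asks for a cheapest tour through a known set of customers. When that set changes from day to day, a planner may prefer to fix one *a priori* tour through all potential customers. Each day's *a posteriori* tour then serves the present customers in the planned order. The probabilistic traveling salesman problem (PTSP) of Jaillet (1985, 1988) is to choose the a priori tour for which the expected daily cost is smallest.

Integer programming methods for the PTSP need to describe this expected cost, called the *expected recourse function*, by linear inequalities in the edge variables. Wang, Chen, and Ljubić (n.d., Theorem 8) found such a description that is valid for every distribution of customer presence. This paper gives a short proof of their theorem.

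### 1.1 Review of existing approaches

Jaillet (1985, 1988) evaluated a given a priori tour by adding up the expected contributions of the edges. Laporte et al. (1994) solved the PTSP with independent presences by the integer L-shaped method, and Wissink (2023) extended the method to correlated presences.

Wang et al. expressed the expected traversal count (ETC) of each edge as a maximum of affine functions, one for each partition of the remaining customers into two sets. Their proof is the only earlier one known to us. In their numbering, it has four steps.

1. Inclusion–exclusion gives an inequality among four probabilities (Lemma 2).
2. The ETC is written as a maximum of weighted indicators of set containments (Proposition 3). This takes three cases, two of which split further. They use step 1, monotonicity of the probabilities, and a comparison of the given partition with the one induced by the tour.
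3. The indicators are bounded below by affine functions (Lemma 4, Remark 5, and Lemma 6).
4. The bounds are combined, with the trivial partition treated separately, and tightness is checked for tour edges and for other edges (Proposition 7).

Two ideas used below come from elsewhere. Averaging inequalities that hold in single realizations is the principle of the L-shaped method (Van Slyke and Wets 1969). Ota and Fukasawa (2026) derive and aggregate inequalities of this kind for vehicle routing with stochastic demands. Using the slack of a subtour elimination constraint (Dantzig et al. 1954) to detect a consecutively visited set is also standard; see, for example, the set cuts of Parada et al. (2022).

### 1.2 Contributions and outline

The representation, its affine pieces, and the enhanced inequalities are due to Wang et al. Our contribution is the proof.

- We verify the representation one realization at a time. The two terms of an affine piece can then be positive together only if the endpoints of the edge are the only customers present. In that realization, every tour traverses the edge twice. This observation removes steps 1 and 2 and the case distinctions of step 4. We retain the content of step 3, in the form of a single component count (Lemma 1).
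- The result has the full strength of the original. It covers all tours on at least three customers, all symmetric non-negative costs, and all joint distributions, and it identifies a maximizing piece for each edge.
- We recover the enhanced ETC inequalities with one further observation. Polynomial-time separation at tour solutions follows when the relevant probabilities can be computed in polynomial time.

Section 2 fixes the notation. Section 3 contains the whole proof of the representation and relies on none of the cited results. Section 4 treats the enhanced inequalities, and Section 5 concludes.

## 2 Problem formulation

Let $G=(V,E)$ be the complete undirected graph on $n\ge 3$ customers, with costs $c_{ij}=c_{ji}\ge 0$. Let $\mathcal T\subseteq\{0,1\}^E$ be the set of incidence vectors of its Hamiltonian cycles. For $U\subseteq V$, we write $x(E(U))$ for the sum of $x_{k\ell}$ over the edges with both endpoints in $U$.

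Customer presence is a random vector $\xi\in\{0,1\}^V$ with an arbitrary distribution, where $\xi_k=1$ means that $k$ is present. Given $x\in\mathcal T$, the a posteriori tour visits the present customers in the cyclic order of $x$. With exactly two present customers, it traverses the edge between them twice. With fewer than two, it traverses no edge. Denoting its cost by $\Phi^\xi(x)$, the problem is

$$\min_{x\in\mathcal T}\ \mathbb E_\xi[\Phi^\xi(x)]. \tag{PTSP}$$

We keep two further notations of Wang et al. For $\{i,j\}\in E$ and $I\subseteq V\setminus\{i,j\}$, let $\Gamma_{ij}^I$ be the event that $i$ and $j$ are present and every customer in $I$ is absent. Let $\mathcal P_{ij}$ be the set of partitions $\{S,T\}$ of $V\setminus\{i,j\}$, where one part may be empty.

## 3 The convex representation of the expected recourse function

We first split the cost by edges, then bound the traversal count of one edge in one realization, and finally take expectations.

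### 3.1 Splitting the recourse cost by edges

Let $\Psi_{ij}^\xi(x)$ be the number of times the a posteriori tour traverses $\{i,j\}$. Then

$$\Phi^\xi(x)=\sum_{\{i,j\}\in E}c_{ij}\Psi_{ij}^\xi(x). \tag{1}$$

Fix $x\in\mathcal T$, with Hamiltonian cycle $C$, and fix $\{i,j\}\in E$. Put $W:=V\setminus\{i,j\}$, and let $\chi_I\in\{0,1\}$ be the indicator of $\Gamma_{ij}^I$.

The cycle $C$ consists of two paths between $i$ and $j$. Their sets of interior vertices form a partition $\{A,B\}\in\mathcal P_{ij}$. A path is shortcut to the edge $\{i,j\}$ exactly when its endpoints are present and its interior vertices are absent. Hence

$$\Psi_{ij}^\xi(x)=\chi_A+\chi_B. \tag{2}$$

### 3.2 Convexifying the traversal count in a single realization

Define the affine functions

$$a_I(x):=x\big(E(I\cup\{i,j\})\big)-|I|\quad\text{for } I\subsetneq W,\qquad a_W(x):=1 .$$

**Lemma 1.** *For every $I\subseteq W$, we have $a_I(x)=2-\kappa_I$, where $\kappa_I$ is the number of connected components of the induced subgraph $C[I\cup\{i,j\}]$.*

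*Proof.* If $I\ne W$, the subgraph omits a vertex of the cycle. It is therefore a forest on $|I|+2$ vertices, and has $|I|+2-\kappa_I$ edges. If $I=W$, the subgraph is $C$ and $\kappa_I=1$. □

**Proposition 2.** *For every realization $\xi$ and every $\{S,T\}\in\mathcal P_{ij}$,*

$$\chi_S\,a_S(x)+\chi_T\,a_T(x)\ \le\ \Psi_{ij}^\xi(x), \tag{3}$$

*with equality when $\{S,T\}=\{A,B\}$.*

*Proof.* By Lemma 1, each term on the left is at most $1$. It therefore suffices to show that $\Psi_{ij}^\xi(x)$ is at least the number of positive terms.

If a term $\chi_I\,a_I(x)$ is positive, then $i$ and $j$ are present, all of $I$ is absent, and $C[I\cup\{i,j\}]$ is connected. So $C$ contains a path from $i$ to $j$ with no present interior vertex, and $\Psi_{ij}^\xi(x)\ge1$. If both terms are positive, then $i$ and $j$ are the only customers present, and $\Psi_{ij}^\xi(x)=2$.

Finally, $\kappa_A=\kappa_B=1$, so $a_A(x)=a_B(x)=1$ and the asserted equality is (2). □

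### 3.3 Convexifying the expected recourse function

**Theorem 3** (Wang et al., Proposition 7 and Theorem 8). *Let $n\ge3$, let $\xi$ have any distribution on $\{0,1\}^V$, and let $x\in\mathcal T$. Then*

$$
\begin{aligned}
\mathbb E_\xi[\Phi^\xi(x)]=\sum_{\{i,j\}\in E}c_{ij}\max\Bigg\{&\mathbb P(\Gamma_{ij}^{V\setminus\{i,j\}})+\mathbb P(\Gamma_{ij}^{\varnothing})\,x_{ij},\\
&\max_{\substack{\{S,T\}\in\mathcal P_{ij}\\ S,T\ne\varnothing}}\Big[\mathbb P(\Gamma_{ij}^S)\big(x(E(S\cup\{i,j\}))-|S|\big)\\
&\qquad\qquad+\mathbb P(\Gamma_{ij}^T)\big(x(E(T\cup\{i,j\}))-|T|\big)\Big]\Bigg\},
\end{aligned}\tag{4}
$$

*where the inner maximum is omitted when its index set is empty, that is, when $n=3$. For each edge, the outer maximum equals $\mathbb E_\xi[\Psi_{ij}^\xi(x)]$. It is attained by the first entry if $x_{ij}=1$, and otherwise by the partition into the interiors of the two tour paths between $i$ and $j$.*

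*Proof.* Take expectations in (3). Since $\{A,B\}$ does not depend on $\xi$, we obtain

$$\mathbb E_\xi[\Psi_{ij}^\xi(x)]=\max_{\{S,T\}\in\mathcal P_{ij}}\Big[\mathbb P(\Gamma_{ij}^S)\,a_S(x)+\mathbb P(\Gamma_{ij}^T)\,a_T(x)\Big], \tag{5}$$

with the maximum attained at $\{A,B\}$.

This is the outer maximum in (4). The partition $\{\varnothing,W\}$ gives the first entry, because $a_\varnothing(x)=x_{ij}$ and $a_W(x)=1$, and the other partitions give the inner maximum. Also, $\{A,B\}=\{\varnothing,W\}$ exactly when $x_{ij}=1$. Multiplying (5) by $c_{ij}$, summing over the edges, and using (1) gives (4). □

We add two remarks. First, since the costs are non-negative, the right-hand side of (4) is a convex piecewise-affine function on all of $\mathbb R^E$. Neither the identity nor the convexity uses the triangle inequality.

Second, the saving comes from taking expectations last. In (5), both terms can be positive for partitions other than $\{A,B\}$. Working at that level, Wang et al. have to determine when this can happen and then prove a separate probability inequality to cover it. In (3), two positive terms determine the realization, so we never need to know how $\{S,T\}$ is related to $\{A,B\}$.

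**Example 4.** Take the tour $(1,2,3,4)$, the edge $\{1,2\}$, and $S=\{3\}$, $T=\{4\}$. Here $a_S(x)=a_T(x)=1$, although $\{A,B\}=\{\varnothing,\{3,4\}\}$. This is the configuration for which the original proof needs inclusion–exclusion. Let $\xi_1=\xi_2=1$, as otherwise both sides of (3) vanish. For $(\xi_3,\xi_4)=(1,1),(0,1),(1,0),(0,0)$, the left side of (3) equals $0,1,1,2$, and the right side equals $1,1,1,2$.

## 4 Enhanced inequalities and their separation

This section is not needed for Theorem 3. It shows that the same viewpoint explains the strengthening used in the algorithm of Wang et al. Inequality (3) gives no information when both $S$ and $T$ contain a present customer. In those realizations we can use the evident bound $\xi_i\xi_jx_{ij}\le\Psi_{ij}^\xi(x)$ instead.

Keep the notation of Section 3. Let $f_{S,T}(x)$ be the bracket in (5), and put

$$g_{S,T}(x):=f_{S,T}(x)+\Big(\mathbb P(\Gamma_{ij}^\varnothing)-\mathbb P(\Gamma_{ij}^S)-\mathbb P(\Gamma_{ij}^T)+\mathbb P(\Gamma_{ij}^W)\Big)x_{ij}.$$

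Let $\theta_{ij}$ be a variable standing for the ETC. For $S,T\neq\varnothing$, the ETC inequalities of Wang et al. are $\theta_{ij}\ge f_{S,T}(x)$, and their enhanced ETC inequalities are $\theta_{ij}\ge g_{S,T}(x)$. We also include the partition $\{\varnothing,W\}$ in both families. For it, both inequalities read $\theta_{ij}\ge\mathbb P(\Gamma_{ij}^W)+\mathbb P(\Gamma_{ij}^\varnothing)x_{ij}$.

**Proposition 5.** *For every $x\in\mathcal T$ and every $\{S,T\}\in\mathcal P_{ij}$,*

$$f_{S,T}(x)\le g_{S,T}(x)\le\mathbb E_\xi[\Psi_{ij}^\xi(x)],$$

*with equality throughout when $\{S,T\}=\{A,B\}$.*

*Proof.* Let

$$\rho:=\xi_i\xi_j(1-\chi_S)(1-\chi_T)=\chi_\varnothing-\chi_S-\chi_T+\chi_W\in\{0,1\}.$$

We claim that

$$\chi_S\,a_S(x)+\chi_T\,a_T(x)+\rho\,x_{ij}\le\Psi_{ij}^\xi(x).$$

If $\rho=0$, this is (3). If $\rho=1$, then $i$ and $j$ are present and the left side equals $x_{ij}$, so the claim holds as well. Taking expectations gives the second inequality. The first follows from $\rho\,x_{ij}\ge0$, and the equality statement follows from Theorem 3. □

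The separation results of Wang et al. (Theorems 9 and 11) are now immediate.

**Corollary 6.** *Suppose that each probability $\mathbb P(\Gamma_{ij}^I)$ can be computed in polynomial time. Then each of the two families of inequalities can be separated in polynomial time at any point $(x,\theta)$ with $x\in\mathcal T$.*

*Proof.* By Proposition 5, for each edge the partition $\{A,B\}$ maximizes the right-hand side in both families. It can be read off the tour in $O(n)$ time. So it suffices to test one inequality per edge. □

## 5 Conclusion and future work

The convex representation of Wang, Chen, and Ljubić is the expectation of the counting inequality (3), which one partition makes tight in all realizations at once. The enhanced inequalities come from improving (3) on an event where its left side vanishes. Any other affine lower bound on the traversal count could be used on that event. Whether some such choice improves branch-and-cut performance is a question we leave open.

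## References

Dantzig G, Fulkerson R, Johnson S (1954) Solution of a large-scale traveling-salesman problem. *Journal of the Operations Research Society of America* 2(4):393–410.

Jaillet P (1985) *Probabilistic Traveling Salesman Problems*. Ph.D. thesis, Massachusetts Institute of Technology.

Jaillet P (1988) A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Research* 36(6):929–936.

Laporte G, Louveaux FV, Mercure H (1994) A priori optimization of the probabilistic traveling salesman problem. *Operations Research* 42(3):543–549.

Ota MJ, Fukasawa R (2026) On vehicle routing problems with stochastic demands – Scenario-optimal recourse policies. arXiv:2604.02496.

Parada L, Legault R, Côté JF, Gendreau M (2022) The disaggregated integer L-shaped method for the stochastic vehicle routing problem. arXiv:2212.06962.

Van Slyke RM, Wets R (1969) L-shaped linear programs with applications to optimal control and stochastic programming. *SIAM Journal on Applied Mathematics* 17(4):638–663.

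Wang YR, Chen WK, Ljubić I (n.d.) An exact algorithm for the probabilistic TSP via a new tractable convex representation of recourse. Preprint.

Wissink P (2023) The traveling salesman problem with stochastic and correlated customers. *Transportation Science* 57(5):1321–1339.
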